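# Minimum Margin and Product of Margins: The Only Optimal Margin Maximizers for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

On linearly separable data, a regularized classifier based on a convex loss typically approaches a margin maximizer as the penalty vanishes. The hinge and logit losses lead to the minimum margin, distance weighted discrimination leads to the harmonic mean of the margins, and the leaky hockey stick loss (LHS loss) leads to their product. These criteria belong to the family of power means. We prove that exactly two members of the family learn halfspaces at the optimal rate. With $n$ observations in dimension $p$, the maximizers of the minimum and of the product have error $O((p+\log(1/\delta))/n)$ with probability $1-\delta$. For every other power mean of order below one, some distribution forces an error of order $p\log(n/p)/n$. This is the worst order possible for a classifier that separates the sample, and no choice of the tuning parameter avoids it. The result for the product follows from a bound for the linear and kernel LHS classifiers that holds for arbitrary distributions. In that bound, the effective degrees of freedom take the place of the number of support vectors.

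**Keywords:** analytic center, distance weighted discrimination, loss function, margin maximizing, sample complexity

## 1. Introduction

We consider the prediction of a label $y\in\{-1,1\}$ from an input $x\in\mathbb R^p$ by the sign of $\langle x,w\rangle$. Write $z=yx$, so that $\langle z,w\rangle$ is the margin. The misclassification rate is $R(w)=\mathrm{pr}(\langle Z,w\rangle\le0)$, where a zero margin counts as an error. A distribution is *separable* if $R(w)=0$ for some $w$, and a sample is separable if some $w$ makes all its margins positive. Given independent observations $z_1,\dots,z_n$ and a loss $L$, regularized empirical risk minimization computes

$$\hat\beta_\lambda=\arg\min_\beta\Big[\sum_{i=1}^nL(\langle z_i,\beta\rangle)/n+\lambda\|\beta\|^2\Big].\tag{1}$$

Rosset et al. (2003) showed that, for separable data and a quickly decaying loss, the direction of $\hat\beta_\lambda$ tends to the hard-margin support vector machine (SVM) as $\lambda\to0$. Losses with polynomial tails have other limits (Ji et al., 2020), such as distance weighted discrimination (DWD; Marron et al., 2007; Wang and Zou, 2018). Kwon and Zou (2023) proposed losses that diverge to $-\infty$. Their LHS loss is

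$$L(t)=\begin{cases}-\log t,&t>1,\\ 1-t,&t\le1,\end{cases}\tag{2}$$

and their losses $L_r$, $r>1$, have $r(1-t^{1/r})$ in place of $-\log t$. They found that the limit for (2) maximizes the product of the margins, which is a form of the analytic center classifier (Trafalis and Malyscheff, 2002). All of these losses are classification-calibrated, and all of these limits separate the training data. We ask which of them use the data efficiently.

Two rates frame the question. Every vector that separates the sample has error $O((p\log(n/p)+\log(1/\delta))/n)$ with probability $1-\delta$ (Vapnik and Chervonenkis, 1974; Blumer et al., 1989). No method improves on the order $(p+\log(1/\delta))/n$ for all separable distributions (Ehrenfeucht et al., 1989). The smaller rate is attained by certain majority votes (Hanneke, 2016; Larsen, 2023). Bousquet et al. (2020) proved that the SVM attains it, using the fact that a few support vectors determine the solution. Kontorovich and Larsen (2026) showed that the logarithm is needed for a separating vector chosen by an adversary. Neither result determines the rate of the other margin maximizers. They depend on every observation, and they leave an adversary no choice of solution.

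In this paper we determine the rate for all of them. Each limit maximizes a power mean of the margins, whose order $s$ is set by the tail of the loss. **The optimal rate is attained if and only if $s=-\infty$ or $s=0$**, that is, by the SVM and by the limit of the LHS classifier. For every other $s<1$ the full logarithmic factor appears, even for inputs of unit length and even if an oracle selects $\lambda$. In particular, DWD and every $L_r$ are suboptimal, although $L_r$ tends to the LHS loss as $r\to\infty$.

For the negative part, we build a tree of inputs in five dimensions along which the loss steers the solution across logarithmically many unobserved points. For the positive part, a leave-one-out argument is not enough, since such arguments need not give optimal confidence bounds (Aden-Ali et al., 2023). We instead count the groups of observations that are all misclassified when deleted together. The resulting bound also covers noisy labels and kernels. Earlier analyses of self-concordant losses bound the excess surrogate risk under boundedness or moment conditions (Bach, 2010; Ostrovskii and Bach, 2021). Ours bounds the misclassification rate with no condition on the distribution.

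Section 2 identifies the limits of (1), and Section 3 states the main theorem. Section 4 treats the LHS classifier. Section 5 gives the construction for the other margin maximizers. Section 6 concludes, and Appendix A contains the proofs.

## 2. Margin Maximization Property

Let $\psi$ denote minus the right derivative of $L$.

**Assumption 1** *The loss $L:\mathbb R\to\mathbb R$ is convex and non-increasing, $L'(0)$ exists and is negative, and $\psi(t)\to0$ as $t\to\infty$.*

The condition at zero is the usual calibration condition (Bartlett et al., 2006). The loss may be unbounded below.

We say that $L$ has *tail index* $s\in(-\infty,1]$ if $\psi>0$ and $\psi(ct)/\psi(t)\to c^{s-1}$ as $t\to\infty$, for every $c>1$. It has tail index $-\infty$ if these ratios tend to zero or if $\psi$ eventually vanishes.

For a separable sample, let $\hat w_s$ be the unit vector with non-negative margins that maximizes the power mean

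$$\Big(\frac1n\sum_{i=1}^n\langle z_i,w\rangle^s\Big)^{1/s}.$$

As usual, $s=0$ means the geometric mean and $s=-\infty$ means the minimum.

| Loss | Tail index | Criterion |
|---|---|---|
| Hinge, squared hinge, logit, exponential | $-\infty$ | minimum margin |
| Generalized DWD with tail $t^{-a}$, $a>0$ | $-a$ | power mean (harmonic for $a=1$) |
| LHS | $0$ | product of margins |
| $L_r$ | $1/r$ | power mean |

**Lemma 1** *(Limit direction) Under Assumption 1, $\hat\beta_\lambda/\|\hat\beta_\lambda\|$ converges as $\lambda\to0$ for every separable sample if and only if $L$ has a tail index $s$. In that case the limit is $\hat w_s$.*

Cases of the "if" part appear in Rosset et al. (2003), Ji et al. (2020) and Kwon and Zou (2023). The converse is a standard argument on regular variation (Bingham et al., 1987). We include the lemma to show that the next theorem omits no limit.

## 3. Optimal Margin Maximizers

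**Theorem 1** *(Characterization of optimality) There are absolute constants $C,c>0$ with the following property. Let $L$ satisfy Assumption 1 and have tail index $s<1$.*

*(a) Suppose $s\in\{-\infty,0\}$. For every separable distribution on $\mathbb R^p$, every $n$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\limsup_{\lambda\to0}R(\hat\beta_\lambda)\le R(\hat w_s)\le C\,\frac{p+\log(1/\delta)}{n}.$$

*(b) Suppose $s\notin\{-\infty,0\}$. For every $p\ge7$ and $n\ge Cp$, there is a separable distribution on finitely many unit vectors of $\mathbb R^p$ such that, with probability at least $c$,*

$$\min\Big\{R(\hat w_s),\ \inf_{\lambda>0}R(\hat\beta_\lambda)\Big\}\ge c\,\frac{p\log(n/p)}{n}.$$

By the classical bounds quoted in Section 1, both orders are sharp.

**Remark 1** The constants do not depend on $s$. Thus a power mean of order arbitrarily close to $0$, or arbitrarily far below $0$, incurs the whole logarithmic factor. The infimum in (b) is taken after the sample is drawn, so it covers cross-validation and every other tuning method.

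**Remark 2** *(The index $s=1$)* The remaining limit $\hat w_1$ need not separate the sample. Let $Z$ be uniform on $(3,0)$ and $(-1,1)$. If all margins of $\hat w_1$ were positive, it would be proportional to $\sum_i z_i$. But this sum misclassifies $(-1,1)$ once more than $2/5$ of the observations equal $(3,0)$. Hence $R(\hat w_1)\ge1/2$ with probability tending to one.

## 4. Leaky Hockey Stick Classifier

### 4.1 Error bound

Let $Z$ have an arbitrary distribution on a separable Hilbert space $\mathcal H$. Fix a continuous penalty $\Omega:\mathcal H\to\mathbb R$ and a number $\mu\ge0$ such that $\Omega(w)-\mu\|w\|^2/2$ is convex. Consider

$$\min_{w\in\mathcal H}\ \sum_i\ell(\langle z_i,w\rangle)+\Omega(w),\tag{3}$$

where $\ell$ is either the LHS loss or the barrier $-\log t$, which equals $+\infty$ for $t\le0$.

Take a solution with finite objective value and margins $m_i$. Put $V=\{i:m_i<2\}$ for the LHS loss and $V=\emptyset$ for the barrier. The *effective degrees of freedom* are

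$$\mathrm{df}=\sum_\sigma\frac{\sigma}{\sigma+\mu},$$

where $\sigma$ runs over the positive eigenvalues of the matrix $\big(\langle z_i,z_j\rangle/(m_im_j)\big)_{i,j\notin V}$. In particular, $\mathrm{df}\le\dim\mathcal H$.

**Theorem 2** *(Error bound) Let $\hat w$ be any measurable choice of a solution to (3). There is an absolute constant $C$ such that, with probability at least $1-\delta$, either (3) has no solution or*

$$R(\hat w)\le C\,\frac{|V|+\mathrm{df}+\log(2/\delta)}{n}.$$

**Remark 3** For the kernel LHS classifier without intercept, take $z=yK(x,\cdot)$, $\Omega(w)=n\lambda\|w\|^2$ and $\mu=2n\lambda$. Then df is the trace of the smoothing matrix of a kernel ridge regression with weights $L''(m_i)$, $i\notin V$. For the linear LHS classifier with an intercept and any $\ell_q$ penalty, $q\ge1$, take $z=y(1,x)$ and $\mu=0$. Then $\mathrm{df}\le p+1$. Choosing $\lambda$ from a fixed grid of $M$ values replaces $\delta$ by $\delta/M$.

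### 4.2 Deleting observations

Theorem 2 rests on a deterministic statement. Fix $z_1,\dots,z_N\in\mathcal H$ and $k\ge1$. Call a set $T$ of $k$ indices *deletable* if problem (3) on the remaining indices has a solution that misclassifies every $z_j$, $j\in T$, and satisfies $|V|+\mathrm{df}\le k$.

**Lemma 2** *(Deletable sets) There are at most $C_0^k$ deletable sets, where $C_0$ is an absolute constant.*

The bound does not involve $N$, and this removes the logarithm. Hanneke and Kontorovich (2026) use the same passage from a deletion count to a risk bound for the SVM. Our count starts from the random sampling argument of Clarkson and Shor (1989). That argument needs a small set of observations that determines the solution. No such set is available here, and we replace it by a version of the volume argument of Reis and Rothvoss (2026).

## 5. Other Margin Maximizers

### 5.1 A tree of inputs

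Fix an integer $D\ge1$. A *node* is a sequence of at most $D$ non-negative integers with sum at most $2D$. The empty sequence is included. Nodes of length $D$ are *leaves*, and the others are *internal*. We write $v|j$ for the first $j$ entries of $v$, and $vN$ for $v$ followed by $N$. There are $\binom{3D+1}{D}\le2^{3D}$ nodes.

We use a labelled family of vectors consisting of one *anchor*, two *pins*, one vector $z_v$ for each internal node, and two *walls* for each leaf. It has at most $2^{3D+2}$ members. A sample from the family *follows* the leaf $\omega$ if

- the anchor, both pins and both walls of $\omega$ occur exactly once, and
- $z_{\omega|(j-1)}$ occurs exactly $\omega_j$ times, for $j=1,\dots,D$.

The other members may occur any number of times.

**Lemma 3** *(Tree construction) Let $s\in(-\infty,1)\setminus\{0\}$ and $D,n\ge1$. The family can be chosen as a separable set of unit vectors in $\mathbb R^5$ with the following property. If a sample of size at most $n$ follows $\omega$, then $\langle z_{\omega|(j-1)},\hat w_s\rangle<0$ for every $j$ with $\omega_j=0$.*

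### 5.2 Geometric picture

The essential part of the construction is planar. The walls form a convex polygonal floor with a vertex for each leaf, and the anchor presses the solution against it. The vector $z_v$ cuts off the branch $v0$. If $z_v$ is absent from the sample, the solution stays in that branch and misclassifies it. If $z_v$ occurs $N$ times, it pushes the solution into the branch $vN$. In either case a smaller copy of the configuration comes next.

When each vector has probability $1/n$, every level adds an error of $1/n$ with constant probability, and there is room for order $\log n$ levels.

The deeper constraints are much closer to the solution, yet they must push less. For $s\ne0$ this can be arranged because the length of a vector acts as a weight in the power mean. The pins reproduce the effect with unit vectors. In the product of margins, lengths have no effect on the maximizer.

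## 6. Concluding Remarks

Losses with $s<0$ are bounded below, and losses with $s>0$ are negatively divergent. The LHS loss lies on the border, and Theorem 1 shows that this border is the only place, apart from the SVM, where the optimal rate occurs. What matters is the tail index: a bounded-below loss with tail $1/\log t$ also has index zero.

### 6.1 Gradient descent

Ji et al. (2020, Theorem 5) consider smooth convex losses that decrease strictly to zero. They prove that, on separable data, gradient descent with a small enough step has the same limit direction as the regularization path. They ask what the difference between exponential and polynomial tails implies for sample complexity. For the limit direction, Theorem 1 gives the answer. Exponential tails are optimal, and every polynomial tail loses a factor of order $\log(n/p)$ in the worst case.

### 6.2 Limitations

The constants are large, and we have not optimized them. The distribution in Theorem 1(b) depends on $n$, as is usual for worst-case bounds. That part concerns problem (1), with the Euclidean penalty and no intercept. For $s=1$ we have treated only the limit direction. We do not classify losses whose paths have no limit.

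## Appendix A. Proofs

### A.1 Proof of Lemma 1

For finite $s\le1$ and $m>0$, let $\phi_s(m)=-m^s/s$, with $\phi_0(m)=-\log m$. Extend $\phi_s$ by its limit at $0$ and by $+\infty$ for $m<0$. On a separable sample, no nontrivial non-negative combination of the $z_i$ vanishes. Hence a unit vector $w$ maximizes the power mean if and only if

$$w\text{ is a positive multiple of }\sum_i\pi_iz_i\text{ for some }\pi_i\in-\partial\phi_s(\langle z_i,w\rangle).\tag{4}$$

By homogeneity, (4) says that a positive multiple of $w$ solves the strongly convex problem

$$\min_w\ \sum_i\phi_s(\langle z_i,w\rangle)+\|w\|^2/2.\tag{5}$$

So $\hat w_s$ is unique and is the normalized solution to (5).

*(Sufficiency)* If $\psi$ eventually vanishes, the minimizers of $L$ form an interval $[t_0,\infty)$ with $t_0>0$. Then $\hat\beta_\lambda$ converges to the shortest vector with all margins at least $t_0$, whose direction is $\hat w_{-\infty}$.

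Suppose $\psi>0$. We have $2n\lambda\hat\beta_\lambda=\sum_i\psi_iz_i$ with $\psi_i\in-\partial L(\langle z_i,\hat\beta_\lambda\rangle)$. Taking the inner product with a separating vector shows that $t=\|\hat\beta_\lambda\|\to\infty$.

Pass to any subsequence along which $\hat\beta_\lambda/t\to w$ and $\psi_i/\sum_j\psi_j\to\bar\pi_i$, and put $m_i=\langle z_i,w\rangle$. Then $w$ is a positive multiple of $\sum_i\bar\pi_iz_i$, so $\sum_i\bar\pi_im_i>0$. Thus some index $i_0$ has $m_{i_0}>0$ and $\bar\pi_{i_0}>0$. In particular, $\psi_i=O(\psi_{i_0})$ for all $i$.

Let $s$ be finite. By the monotonicity of $\psi$, we have $\psi_i/\psi(t)\to m_i^{s-1}$ when $m_i>0$. Comparison with $i_0$ shows that all the ratios $\psi_i/\psi(t)$ are bounded. Since $\psi(t)\to0$, this excludes $m_i<0$. If $m_i=0$, the lower limit of the ratio is at least $\sup_{c>0}c^{s-1}$, which is infinite for $s<1$ and equals $1$ for $s=1$. Limits of the ratios therefore satisfy (4), and $w=\hat w_s$.

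Let $s=-\infty$. Then $\psi_i/\psi_j\to0$ whenever $m_i>\max(m_j,0)$. Hence $m_{i_0}$ is the smallest margin, and $\bar\pi$ is supported on the indices attaining it. This is the optimality condition for $\hat w_{-\infty}$.

*(Necessity)* We may assume $\psi>0$. For $x>0$, let $g(x)>0$ minimize $L(t)+t^2/(2x)$, so that $g(x)/x\in-\partial L(g(x))$. Convexity implies that $g(x)$ is non-decreasing and $g(x)/x$ is non-increasing.

For the sample $(\sqrt a,0),(0,1)$, we have $\hat\beta_\lambda=(g(ax)/\sqrt a,\ g(x))$ with $x=1/(4\lambda)$. So for $a\ge1$ the ratio $g(ax)/g(x)$ has a limit in $[1,a]$ as $x\to\infty$. The limit is monotone and multiplicative in $a$, and hence equals $a^\rho$ for some $\rho\in[0,1]$.

Put $x(t)=t/\psi(t)$, so that $g(x(t))=t$. By monotonicity, $x(ct)/x(t)\to c^{1/\rho}$ for $c>1$, with limit $\infty$ if $\rho=0$. Thus $L$ has tail index $2-1/\rho$. ∎

### A.2 Lemma 4 and its proof

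Reis and Rothvoss (2026) use the fact that the volume left after eroding a zonotope by segments is convex in each segment length. The following proof adapts their idea to integrals of convex conjugates.

**Lemma 4** *Let finitely many vectors $b_j$, $j\in J$, span $\mathbb R^d$, and put $F_U(u)=\sum_{j\in U}(|\langle b_j,u\rangle|-1)_+$. Let $S$ contain each index of $J$ independently with probability $\theta=1/192$. With probability at least $2^{-d-1}$,*

$$F_S(u)\le F_J(u)/24+2(d+1)\log2\quad\text{for all }u.$$

**Proof** The case $d=0$ is trivial. Let $G=F_J/24$. For an even function $H\le G$, define

$$H^*(y)=\sup_u\{\langle y,u\rangle-H(u)\},\qquad I(H)=\int e^{-H^*(y)}dy.$$

The function $G^*$ is non-negative, bounded near zero, and infinite outside a bounded set. Thus $I_0=\int e^{-G^*/2}$ is positive and finite, and $I(H)\le I_0$.

Let $f(u)=(|\langle b,u\rangle|-1)_+$ and $\rho=e^{-H^*}$. Writing $f$ as a maximum of three affine functions gives, for $t>0$,

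$$e^{-(H-tf)^*(y)}=\min\{\rho(y),\ e^t\rho(y+tb),\ e^t\rho(y-tb)\}.$$

Put $\Delta(t)=\int(\rho(y)-e^t\rho(y+tb))_+dy$. Since $\rho$ is even,

$$\Delta(t)\le I(H)-I(H-tf)\le2\Delta(t).$$

Telescoping $\rho(y)-e\rho(y+b)$ over 48 equal steps gives

$$\Delta(1)\le\sum_{l=0}^{47}e^{l/48}\Delta(1/48)\le96\,\Delta(1/48).$$

Hence $I(H)-I(H-f)\le192\{I(H)-I(H-f/48)\}$, or equivalently

$$(1-\theta)I(H)+\theta I(H-f)\ge I(H-f/48).$$

Apply this to one index at a time. Since $(G/2)^*(y)=G^*(2y)/2$, we get

$$\mathrm E\,I(G-F_S)\ge I(G-F_J/48)=I(G/2)=2^{-d}I_0.$$

Let $M=\sup_u\{F_S(u)-G(u)\}\in[0,\infty]$. We have $(G-F_S)^*\ge G^*$, and evenness gives $(G-F_S)^*\ge M$. Averaging these bounds yields $I(G-F_S)\le e^{-M/2}I_0$. So $\mathrm E\,e^{-M/2}\ge2^{-d}$. As $e^{-M/2}\le1$, it is at least $2^{-d-1}$ with probability at least $2^{-d-1}$. ∎

### A.3 Lemma 5 and its proof

Let $h(x)=x^2/(1+|x|)$. This function is even and convex, and it satisfies

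$$(|x|-1)_+\le h(x)\le\min(|x|,x^2),\qquad h(x+y)\le2h(x)+2h(y),\qquad\log(1+x^2)\le2h(x).$$

**Lemma 5** *Let finitely many vectors $b_j$, $j\in J$, span $\mathbb R^d$, and let $0<\tau\le1$. Assume one of the following:*

*(i) $d\le2k$ and $K=\{v:\sum_jh(\langle b_j,v\rangle)\le2k\}$;*

*(ii) $\sum_jb_jb_j^T$ has trace at most $k$ and eigenvalues at most $1/2$, and $K=\{v:\|v\|^2\le2k\}$.*

*Then at most $(64e^4/\tau^2)^k$ sets $U\subseteq J$ with $|U|\le k$ admit a vector $v\in K$ such that $|\langle b_j,v\rangle|\ge\tau$ for all $j\in U$.*

**Proof** Assume $d\ge1$. For $\zeta\in\mathbb C^d$, put $P_U(\zeta)=\prod_{j\in U}b_j^T\zeta$. Then

$$\sum_{U\subseteq J}|P_U(\zeta)|^2=\prod_{j\in J}(1+|b_j^T\zeta|^2).\tag{6}$$

*(Case i)* Let $\zeta$ be uniform on the convex body $K'=\{\zeta:\sum_jh(|b_j^T\zeta|)\le2k\}$. On this body, (6) is at most $e^{4k}$.

Suppose $U$ admits $v$. The set $(v+K')/2$ lies in $K'$ and has relative volume $4^{-d}$. Since $K'$ is invariant under multiplication by complex numbers of modulus one, the average of $P_U$ over this set is $P_U(v/2)$. Therefore

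$$\mathrm E|P_U(\zeta)|^2\ge4^{-d}(\tau/2)^{2k}\ge(\tau^2/64)^k.$$

Summing over $U$ proves the claim.

*(Case ii)* Let $\zeta$ be a standard complex Gaussian vector, and let $\sigma_i$ be the eigenvalues of $\sum_jb_jb_j^T$. The expectation of (6) is at most

$$\mathrm E\exp\Big(\sum_j|b_j^T\zeta|^2\Big)=\prod_i(1-\sigma_i)^{-1}\le4^k.$$

Every polynomial satisfies $P(v)=\mathrm E[P(\zeta)\exp(v^T\bar\zeta)]$ (Bargmann, 1961), as one can check on monomials. By the Cauchy–Schwarz inequality, $|P(v)|^2\le e^{\|v\|^2}\mathrm E|P(\zeta)|^2$. Each set being counted thus has $\mathrm E|P_U(\zeta)|^2\ge(\tau^2/e^2)^k$, and there are at most $(4e^2/\tau^2)^k$ of them. ∎

### A.4 Proof of Lemma 2

For each deletable $T$, fix a solution $w$ as in the definition. Let $m_j=\langle z_j,w\rangle$ for all $j$, and let $J$ be the complement of $T\cup V$. Define

$$a_j=z_j/m_j\quad(j\in J),\qquad Q(u)=\mu\|u\|^2+\sum_{j\in J}h(\langle a_j,u\rangle).$$

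*(Step 1: decomposition)* The operator $\sum_Ja_j\otimes a_j$ has the positive eigenvalues that define df. Let $E$ be the span of its eigenvectors with eigenvalue above $\mu$. Write $a_j=b_j+c_j$ with $b_j\in E$ and $c_j\perp E$. The $b_j$ span $E$. Since $\mathrm{df}\le k$,

$$\dim E\le2k,\qquad\sum_J\|c_j\|^2\le2\mu k,\qquad\sum_J\langle c_j,u\rangle^2\le\mu\|u\|^2.\tag{7}$$

The properties of $h$ then give

$$\sum_Jh(\langle b_j,u\rangle)\le2Q(u).\tag{8}$$

*(Step 2: an event for each deletable set)* Let $S$ contain each of the $N$ indices independently with probability $\theta$. Let $\mathcal E_T$ be the event that $T\subseteq S$, that $V\cap S=\emptyset$, and that $S\cap J$ satisfies the conclusion of Lemma 4 for the $b_j$. These requirements concern disjoint sets of indices, so

$$\mathrm{pr}(\mathcal E_T)\ge\theta^k(1-\theta)^k2^{-2k-1}.\tag{9}$$

On $\mathcal E_T$, let $U\subseteq S\cap J$ with $|U|\le k$. For every $u$, Lemma 4 and (8) give

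$$\sum_U|\langle b_j,u\rangle|\le k+Q(u)/12+5k,$$

while (7) gives

$$\sum_U|\langle c_j,u\rangle|\le\sqrt{kQ(u)}\le Q(u)/12+3k.$$

Therefore

$$\sum_U|\langle a_j,u\rangle|\le Q(u)/6+9k.\tag{10}$$

*(Step 3: comparison of two solutions)* Suppose that $\mathcal E_T$ and $\mathcal E_{T'}$ both occur, and mark the objects belonging to $T'$ with a prime. Then $T'\setminus T\subseteq S\cap J$ and $T\setminus T'\subseteq S\cap J'$. Put $u=w'-w$. For $j\in J$, let

$$r_j=\langle a_j,u\rangle=(m_j'-m_j)/m_j.$$

Note that $r_j\le-1$ on $T'\setminus T$. Define

$$W=\sum_{T'\setminus T}|\langle a_j,u\rangle|,\qquad W'=\sum_{T\setminus T'}|\langle a_j',u\rangle|.$$

Write $\chi=-\ell'$. Optimality gives $\sum_{j\notin T}\chi(m_j)z_j\in\partial\Omega(w)$, and similarly for $w'$. The inner product of the difference of these subgradients with $u$ is at least $\mu\|u\|^2$. Rearranging,

$$\mu\|u\|^2+\sum_{j\notin T\cup T'}\{\chi(m_j)-\chi(m_j')\}(m_j'-m_j)\le W+W'.\tag{11}$$

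Every summand is non-negative. For $j\in J\setminus T'$, the summand is at least $h(r_j)$. Indeed, if $\chi(m_j')=1/m_j'$, it equals $r_j^2/(1+r_j)$. Otherwise $\ell$ is the LHS loss, $m_j'<1$ and $m_j\ge2$, and it equals $(m_j-1)|r_j|$.

Adding $\sum_{T'\setminus T}h(r_j)\le W$ to (11), we obtain $Q(u)\le2W+W'$. By symmetry, $Q'(u)\le2W'+W$. Now (10), applied to both solutions, gives

$$W+W'\le\{Q(u)+Q'(u)\}/6+18k\le(W+W')/2+18k.$$

Hence $W+W'\le36k$ and $Q(u)\le72k$.

*(Step 4: counting)* Fix $S$, and fix one $T$ for which $\mathcal E_T$ occurs. For any other such $T'$, the vector $v=u/72$ satisfies $Q(v)\le k$ by convexity, and $|\langle a_j,v\rangle|\ge1/72$ on $T'\setminus T$. With $\tau=1/144$, we can write $T'\setminus T=U_1\cup U_2$, where $|\langle b_j,v\rangle|\ge\tau$ on $U_1$ and $|\langle c_j,v\rangle|\ge\tau$ on $U_2$.

By (7) and (8), Lemma 5(i) bounds the number of possible $U_1$. If $\mu=0$, then all $c_j$ vanish and $U_2$ is empty. If $\mu>0$, apply Lemma 5(ii) to the vectors $c_j/\sqrt{2\mu}$ and the projection of $\sqrt{2\mu}\,v$ onto their span. There are at most $2^k$ choices of $T'\cap T$.

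Thus, for every $S$, at most $2^k(64e^4/\tau^2)^{2k}$ of the events occur. The sum of their probabilities obeys the same bound. Together with (9), this proves the lemma. ∎

### A.5 Proof of Theorem 2

Let $\mathcal A_k$ be the event that $\hat w$ exists and $|V|+\mathrm{df}\le k$. Draw $k$ further observations. Then $\mathrm E[R(\hat w)^k\mathbb 1_{\mathcal A_k}]$ is the probability that $\mathcal A_k$ occurs and all $k$ are misclassified. In that case they form a deletable set among the $n+k$ observations. By exchangeability and Lemma 2,

$$\mathrm E[R(\hat w)^k\mathbb 1_{\mathcal A_k}]\le C_0^k\Big/\binom{n+k}{k}\le(C_0k/n)^k.\tag{12}$$

Markov's inequality gives

$$\mathrm{pr}\{\mathcal A_k\text{ and }R(\hat w)>eC_0k/n\}\le e^{-k}.$$

The sum of $e^{-k}$ over integers $k\ge\log(2/\delta)$ is less than $\delta$. Outside the union of these events, take $k=\lceil\max\{|V|+\mathrm{df},\log(2/\delta)\}\rceil$. ∎

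### A.6 Proof of Lemma 3

Write $\phi=\phi_s$. We work with problem (5) and use the identity

$$\phi(\kappa^{1/s}m)=\kappa\phi(m),\qquad\kappa>0.$$

Four small parameters $\eta,\varepsilon,\kappa,\zeta$ will be fixed in this order. There are only finitely many patterns of multiplicities in a sample of size at most $n$, so each choice can be made for all samples at once. The pins are ignored until Step 5.

*(Step 1: the planar configuration)* Let $\xi_0=1$. For $N\ge1$, let $\xi_N>2$ solve

$$1-1/\xi=N(\xi^2-4)^{s-1}.\tag{13}$$

On $(2,\infty)$ the left side increases, and the right side decreases from $\infty$ to $0$. So the solution exists, is unique, and increases strictly with $N$.

Put $\nu(\sigma)=(-\sigma,1)$. At the empty node, set $t_\emptyset=0$, $P_\emptyset=1$ and $q_\emptyset=0\in\mathbb R^2$. For an internal node $v$ of length $j-1$ and each child $vN$, define

$$\sigma_v=t_v-\eta^j,\qquad t_{vN}=\sigma_v+\eta^j\xi_N,\qquad P_{vN}=P_v/\xi_N,\qquad q_{vN}=q_v+\varepsilon^j(t_{vN},\,t_{vN}^2/2).$$

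Comparing coordinates shows that

$$P_v\nu(t_v)-P_v(1-1/\xi_N)\nu(\sigma_v)=P_{vN}\nu(t_{vN}).\tag{14}$$

For the anchor, an internal node $v$ of length $j-1$, and a leaf $\omega$, define affine functions on the plane by

$$\begin{aligned}A_*(q)&=1-\langle\nu(0),q\rangle,\\ A_v(q)&=\langle\nu(\sigma_v),q-q_v\rangle+\varepsilon^j(\sigma_v^2-4\eta^{2j})/2,\\ B_\omega^\pm(q)&=\langle\nu(t_\omega\pm\eta^{D+1}),q-q_\omega\rangle.\end{aligned}$$

Identify an affine function $A$ with the vector in $\mathbb R^3$ for which $\langle A,(1,q)\rangle=A(q)$. Put $e_j=\varepsilon^j\eta^{2j}/2$ and $\kappa_v=P_ve_j^{1-s}$. In three dimensions, the anchor is $A_*$, the vector of node $v$ is $\kappa_v^{1/s}A_v$, and the walls are $\kappa^{1/s}B_\omega^\pm$.

As $\varepsilon\to0$, all these affine functions tend to $1/2$ at $q=(0,1/2)$. So $w^*=(1,0,1/2)$ separates the family for small $\varepsilon$.

*(Step 2: values at a leaf)* Fix a leaf $\omega$. First let $v$ be a node that is not an initial segment of $\omega$. Let $i$ be the first position where they differ, and put $t=t_{v|i}$ and $t'=t_{\omega|i}$.

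The distance $|t-t'|$ is a positive constant times $\eta^i$. Let $\sigma$ be the slope of a function attached to $v$, namely $\sigma_v$ for an internal node or $t_v\pm\eta^{D+1}$ for a leaf. Then $|\sigma-t|=O(\eta^{i+1})$. Fix $\eta$ so small that $|\sigma-t|<|\sigma-t'|$ in all these cases.

As $\varepsilon\to0$, the value of that function at $q_\omega$ is

$$\varepsilon^i\{(t'-\sigma)^2-(t-\sigma)^2\}/2+O(\varepsilon^{i+1}),$$

which is positive and of exact order $\varepsilon^i$. If $v$ is internal of length $j-1$, then $j>i$, and so

$$\kappa_vA_v(q_\omega)^{s-1}=O(\varepsilon^{(j-i)(1-s)})\to0.\tag{15}$$

Next let $v=\omega|(j-1)$ and $N=\omega_j$. We have $A_v(q_{vN})=e_j(\xi_N^2-4)$ and $q_\omega=q_{vN}+O(\varepsilon^{j+1})$. Thus, for small $\varepsilon$, the value $A_v(q_\omega)$ is negative if $N=0$ and positive if $N\ge1$. In the second case, (13) gives

$$N\kappa_vA_v(q_\omega)^{s-1}\to P_v(1-1/\xi_N).\tag{16}$$

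*(Step 3: the walls as constraints)* Let a sample follow $\omega$, and let $N_v$ be the multiplicity of node $v$. Without the walls, the objective (5) is

$$\Phi(w)=\|w\|^2/2+\phi(\langle A_*,w\rangle)+\sum_{v:N_v>0}N_v\kappa_v\phi(\langle A_v,w\rangle).$$

All margins appearing in $\Phi$ are positive at $(1,q_\omega)$. By (15), (16) and the telescoping identity (14), as $\varepsilon\to0$,

$$g:=A_*(q_\omega)^{s-1}A_*+\sum_{v:N_v>0}N_v\kappa_vA_v(q_\omega)^{s-1}A_v\ \longrightarrow\ (1,\,-P_\omega\nu(t_\omega)).$$

The vectors $(1,q_\omega)$ and $B_\omega^\pm$ tend to $(1,0,0)$ and $(0,\nu(t_\omega\pm\eta^{D+1}))$, which form a basis. Hence

$$g=c_1(1,q_\omega)-c_+B_\omega^+-c_-B_\omega^-,\qquad c_1\to1,\quad c_\pm\to P_\omega/2.$$

Fix $\varepsilon$ so small that these coefficients are positive and the sign statements of Steps 1 and 2 hold.

Let $w^\circ=\alpha(1,q_\omega)$, where $\alpha^{2-s}=c_1$. Then

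$$\nabla\Phi(w^\circ)=w^\circ-\alpha^{s-1}g=\alpha^{s-1}(c_+B_\omega^++c_-B_\omega^-),$$

and $\langle B_\omega^\pm,w^\circ\rangle=0$. Strong convexity gives

$$\Phi(w)\ge\Phi(w^\circ)+\|w-w^\circ\|^2/2\quad\text{whenever both }\langle B_\omega^\pm,w\rangle\ge0.\tag{17}$$

By Step 2, $w^\circ$ has a non-negative margin on every wall. It has a negative margin on the vector of $\omega|(j-1)$ whenever $\omega_j=0$.

*(Step 4: the walls as observations)* With the walls included, the objective is $\Phi+\kappa\Xi$. Here $\Xi(w)$ is the sum of $\phi(\langle B,w\rangle)$ over the observed walls. It satisfies $\Xi(w)\ge-c_2(1+\|w\|)$ for some $c_2$ independent of $\kappa$.

Both walls of $\omega$ are observed, so (17) applies to the minimizer $w_\kappa$. For $t>0$, the value of $\Xi$ at $w^\circ+tw^*$ is finite. Comparing $w_\kappa$ with this point gives

$$\|w_\kappa-w^\circ\|^2/2\le\Phi(w^\circ+tw^*)-\Phi(w^\circ)+\kappa\{\Xi(w^\circ+tw^*)+c_2(1+\|w_\kappa\|)\}.$$

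In particular, $w_\kappa$ stays bounded as $\kappa\to0$. Letting $\kappa\to0$ and then $t\to0$ shows that $w_\kappa\to w^\circ$. Fix $\kappa$ so small that the required margins of $w_\kappa$ are negative.

*(Step 5: unit length)* Multiply all vectors by a common factor so that their lengths are below one. The minimizer, now called $\bar w$, keeps its direction. Replace each vector $z$ by $(z,\sqrt{1-\|z\|^2},0)\in\mathbb R^5$, and define the pins as

$$(0,0,0,\pm\sqrt{1-\zeta^2},\zeta).$$

The resulting unit vectors are separated by $(w^*,0,1)$.

For a sample following $\omega$, write the objective as $\Phi_1(w,w_4)+\Phi_2(w_4,w_5)$. Here $\Phi_2$ consists of $w_5^2/2$ and the two pin terms. The function $\Phi_1$ does not depend on $\zeta$. It is lower semicontinuous and strongly convex, and $\bar w$ is the unique minimizer of $\Phi_1(\cdot,0)$.

Since $\Phi_2$ is even and convex in $w_4$,

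$$\Phi_2(w_4,w_5)\ge\Phi_2(0,w_5)\ge\Phi_2(0,y)+(w_5-y)^2/2,$$

where $y=(2\zeta^s)^{1/(2-s)}$ minimizes $\Phi_2(0,\cdot)$. Comparing the minimizer $(w,w_4,w_5)$ with $(\bar w,0,y)$, we find

$$\Phi_1(w,w_4)+(w_5-y)^2/2\le\Phi_1(\bar w,0).$$

So $(w,w_4)$ and $w_5-y$ stay bounded as $\zeta\to0$.

The pin margins are non-negative, and $\zeta y=(2\zeta^2)^{1/(2-s)}\to0$. Hence $\sqrt{1-\zeta^2}\,|w_4|\le\zeta w_5\to0$. By lower semicontinuity, $(w,w_4)\to(\bar w,0)$. The required margins therefore remain negative for small $\zeta$. ∎

### A.7 Proof of Theorem 1

*(Part a)* By Fatou's lemma, $R$ is upper semicontinuous. Together with Lemma 1, this gives the first inequality. For $s=0$, problem (5) is problem (3) with the barrier, so Theorem 2 applies with $V=\emptyset$ and $\mathrm{df}\le p$.

For $s=-\infty$ the result is due to Bousquet et al. (2020), and we recall an argument. Among $n+k$ observations, let $T$ be a set of size $k$ that is misclassified by the SVM fitted to the rest. By Carathéodory's theorem, this solution is a non-negative combination of a set $B_T$ of at most $p$ support vectors. It is also the solution for every subsample that contains $B_T$ and avoids $T$.

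For a uniformly random subsample, these events have probability at least $2^{-k-p}$. They are disjoint, since the solution determines $T$ as its set of errors. So there are at most $2^{k+p}$ such sets. Apply the argument of (12) with $k=\lceil p+\log(1/\delta)\rceil$.

*(Part b: the distribution)* Let

$$b=\lfloor(p-2)/5\rfloor\ge p/11,\qquad D=\lfloor\tfrac13\log_2(n/b)\rfloor-1.$$

By increasing $C$, we may assume that $D$ exceeds any given absolute constant. Place a copy of the family in Lemma 3 in each of $b$ orthogonal blocks of five coordinates. Give every member probability $1/n$. The total mass is at most $b2^{3D+2}/n\le1/2$.

Split the remaining mass equally between $z_\pm=(\pm\sqrt{1-\rho^2},\rho)$, placed in two further coordinates. The number $\rho>0$ will be chosen last. This distribution of $Z$ is separable. It is realized by taking an independent uniform label $Y$ and setting $X=YZ$. Both (1) and (5) split into separate problems for the blocks.

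*(Part b: the limit and small $\lambda$)* Fix a block and a leaf $\omega$, and put $l=5+\sum_j\omega_j\le2D+5$. The probability that the observations in the block follow $\omega$ is

$$\frac{n(n-1)\cdots(n-l+1)}{n^l\prod_j\omega_j!}\Big(1-\frac{D+5}{n}\Big)^{n-l}\ge\frac{e^{-5}}2\prod_{j=1}^D\frac{e^{-1}}{\omega_j!}.$$

The inequality holds for large $D$ because $n\ge8^D$. These events are disjoint for different leaves.

The last product is the probability that $D$ independent Poisson variables of mean one equal $\omega$. For large $D$, with probability at least $1/2$, such variables have sum at most $2D$ and include at least $D/4$ zeros. Thus, with probability at least $c_0=e^{-5}/4$, the block follows a leaf with at least $D/4$ zeros. Call such a block *bad*.

The fraction of bad blocks lies in $[0,1]$ and has expectation at least $c_0$. It is therefore at least $c_0/2$ with probability at least $c_0/2$. On this event, Lemma 3 gives

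$$R(\hat w_s)\ge c_0bD/(8n).\tag{18}$$

The margins in Lemma 3 are strictly negative, and each block has finitely many possible samples. Applying Lemma 1 within the blocks gives $\lambda_0>0$, independent of $\rho$, such that (18) also holds for every $\hat\beta_\lambda$ with $\lambda<\lambda_0$.

*(Part b: large $\lambda$)* Let $n_\pm$ be the multiplicities of $z_\pm$, and suppose $n_+\ne n_-$. Assume that, for some $\lambda\ge\lambda_0$, both vectors have positive margins $m_\pm$. The corresponding block $\beta=(\beta_1,\beta_2)$ of $\hat\beta_\lambda$ satisfies

$$2n\lambda\beta=n_+\psi_+z_++n_-\psi_-z_-,\qquad\psi(m_\pm)\le\psi_\pm\le\psi(0).$$

It follows that $m_++m_-=2\rho\beta_2\le\rho^2\psi(0)/\lambda_0$. Hence $\psi_\pm\to\psi(0)$ as $\rho\to0$, uniformly in $\lambda$ and in the sample.

Positivity of both margins means $\sqrt{1-\rho^2}\,|\beta_1|<\rho\beta_2$, which implies

$$(1-\rho^2)\,|n_+\psi_+-n_-\psi_-|<\rho^2n\psi(0).$$

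As $\rho\to0$, the left side tends to $|n_+-n_-|\psi(0)\ge\psi(0)$ and the right side tends to zero. So the inequality is impossible for small enough $\rho$. With this choice, one of $z_\pm$ is misclassified for every $\lambda\ge\lambda_0$, and $R(\hat\beta_\lambda)\ge1/4$.

Finally, $\mathrm{pr}(n_+=n_-)=O(n^{-1/2})$, which is at most $c_0/4$ for large $C$. With probability at least $c_0/4$, the bound in (18) therefore holds for $\hat w_s$ and for all $\hat\beta_\lambda$ simultaneously. Since $bD$ is at least an absolute constant times $p\log(n/p)$, the theorem follows. ∎

## References

I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. In *COLT*, 2023.

F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Communications on Pure and Applied Mathematics*, 14:187–214, 1961.

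P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156, 2006.

N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

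S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. In *COLT*, 2020.

A. Kontorovich and K. G. Larsen. A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004, 2026.

O.-R. Kwon and H. Zou. Leaky hockey stick loss: The first negatively divergent margin-based loss function for classification. *Journal of Machine Learning Research*, 24(239):1–40, 2023.

K. G. Larsen. Bagging is an optimal PAC learner. In *COLT*, 2023.

J. S. Marron, M. J. Todd, and J. Ahn. Distance-weighted discrimination. *Journal of the American Statistical Association*, 102(480):1267–1271, 2007.

D. M. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15(1):326–391, 2021.

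V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.

S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *NIPS*, 2003.

T. B. Trafalis and A. M. Malyscheff. An analytic center machine. *Machine Learning*, 46:203–223, 2002.

V. Vapnik and A. Chervonenkis. *Theory of Pattern Recognition*. Nauka, 1974.

B. Wang and H. Zou. Another look at distance-weighted discrimination. *Journal of the Royal Statistical Society, Series B*, 80(1):177–198, 2018.
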